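# Zero-free Laplace transforms of convex bodies and the limits of multivariate deconvolution by Laguerre projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the rates of the multivariate Laguerre deconvolution estimator of Dussap [2019] can be extended. These rates assume that the Laplace transform of the noise has no zero with positive real parts. Our main result is a rigidity theorem, valid in every dimension: if the noise density is continuous and positive on a convex body and vanishes elsewhere, this property forces the body to be a parallelotope with non-negative edges. We also show that a single zero makes the risk of the estimator logarithmic on Sobolev–Laguerre balls, however the model is selected. For uniform noise on a convex body, the estimator converges polynomially on these balls if and only if the body is such a parallelotope. For mixtures of gamma products, we find the exact threshold at which zeros can appear. Finally, a modified estimator recovers polynomial rates for uniform noise on any convex polytope, and for gamma mixtures with integer shapes and rates in a compact set.

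## 1 Introduction

### 1.1 Statistical model and motivations

We observe
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n,$$
where $(X_i)$ and $(Y_i)$ are independent i.i.d. samples in $\mathbb R_+^d$ with square integrable densities $f$ and $g$. The density $g$ is known and $f$ has to be estimated.

In the Laguerre basis, convolution by $g$ is triangular and its diagonal never vanishes. Inverting it gives the projection estimator of Mabon [2017] for $d=1$ and of Dussap [2019] for general $d$. This estimator is defined for every noise, including those whose characteristic function vanishes. Such noises need special treatment in Fourier methods [Hall and Meister, 2007; Belomestny and Goldenshluger, 2021]. However, Dussap's polynomial rates assume, among other conditions, the following property of $G(\xi):=\int e^{-\xi\cdot x}g(x)\,dx$.

**Definition 1.1.** Let $\mathcal P:=\{t\in\mathbb C:\Re t>0\}$. The density $g$ is *zero-free* if $G$ does not vanish on $\mathcal P^d$.

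In dimension one, Comte et al. [2017] use an assumption of this kind to exclude exponential ill-conditioning. Every uniform distribution on an interval and every mixture of exponential distributions is zero-free. We prove that the property is necessary for the estimator to converge polynomially on Sobolev–Laguerre balls, and that it is far more restrictive in higher dimension. Among all convex bodies, only parallelotopes carry a zero-free density that is continuous and positive up to the boundary.

Up to a sign, Definition 1.1 is the Lee–Yang property of statistical mechanics [Lieb and Sokal, 1981; Borcea and Brändén, 2009]. Our theorem therefore classifies the convex bodies whose uniform measure has this property. The closest earlier results describe the complex zeros of the Fourier–Laplace transform for special classes of bodies. Kobayashi [1989] and Bianchi [2016] obtain their asymptotics for smooth bodies with positive curvature, and Machado and Robins [2021] study them for polytopes. We make no assumption on the boundary, and we do not know of an earlier classification.

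Our lower bounds concern the projection estimator with an arbitrary selection rule. They are not minimax lower bounds: we show that another inverse of the same triangular operator can do much better.

**Outline of the paper.** Section 2 states the lower bounds and the rigidity theorem. Section 3 introduces the modified estimator, and Section 4 gives two examples. The proofs are in Section 5, and the classical results they use are recalled in Appendix A.

### 1.2 Preliminary on generating functions

We use multi-index notation, with $\mathbf 1=(1,\dots,1)$, $k^s=\prod_j k_j^{s_j}$ and $|k|=\sum_j k_j$. For other vectors, $|\cdot|$ is the Euclidean norm. The open unit disc is $\mathbb D$ and the unit circle is $\mathbb T$. Positive constants $c,C$ may change from line to line, and rates are stated for $n$ large enough.

Let $\varphi_k(x)=\prod_j\sqrt2\,L_{k_j}(2x_j)e^{-x_j}$ be the Laguerre basis of $L^2(\mathbb R_+^d)$. It satisfies $|\varphi_k|\le 2^{d/2}$. Set $a_k(u)=\langle u,\varphi_k\rangle$ and $\xi(z)=\big(\frac{1+z_j}{1-z_j}\big)_j$. The map $\xi$ sends $\mathbb D^d$ onto $\mathcal P^d$, and the generating function of the Laguerre polynomials gives
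$$A_u(z):=\sum_k a_k(u)z^k=\frac{2^{d/2}}{\prod_j(1-z_j)}\int e^{-\xi(z)\cdot x}u(x)\,dx .$$
Hence $A_{g*u}=BA_u$, where $B:=G\circ\xi$ satisfies $|B|\le1$ and $B(0)>0$. Dussap's hypermatrix $\mathbf G$ represents multiplication by $B$.

Let $h=f*g$ and $\hat c_k=n^{-1}\sum_i\varphi_k(Z_i)$. The projection estimator is $\hat f_m=\sum_{k\le m-\mathbf 1}\hat a_k\varphi_k$. Its coefficients $\hat a_k$ are the Taylor coefficients at $0$ of $\hat C/B$, where
$$\hat C(z):=\sum_k\hat c_kz^k=\frac{2^{d/2}}{\prod_j(1-z_j)}\cdot\frac1n\sum_{i=1}^n e^{-\xi(z)\cdot Z_i}.\tag{1}$$
With $f_m=\sum_{k\le m-\mathbf 1}a_k(f)\varphi_k$, Proposition 2.4 of Dussap [2019] gives
$$\mathbb E\|f-\hat f_m\|_{L^2}^2\le\|f-f_m\|_{L^2}^2+\frac{\|h\|_\infty}{n}\|\mathbf G_m^{-1}\|_F^2,\qquad \|h\|_\infty\le\|f\|_{L^2}\|g\|_{L^2}.\tag{2}$$

Fix $s,r\in(0,\infty)^d$ and $L>2^{-d}$. The Sobolev–Laguerre ball $W^s$ and the smooth Laguerre ball $S^r$ are the sets of probability densities satisfying, respectively,
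$$\sum_k a_k(f)^2(\mathbf 1+k)^s\le L,\qquad\qquad \sum_k a_k(f)^2e^{r\cdot k}\le L .$$
Dussap's weight is $k^s$. We add $\mathbf 1$ so that the indices with a zero coordinate are also constrained. This makes the ball smaller, so our lower bounds hold with either weight.

Write $\underline s=\min_j s_j$ and $\bar s=\max_j s_j$, and likewise for $r$. For $m=M\mathbf 1$, the bias term in (2) is at most $LM^{-\underline s}$ on $W^s$ and at most $Le^{-\underline rM}$ on $S^r$.

## 2 Study of the projection estimator

### 2.1 Lower bounds for the MISE

For a class $\mathcal F$ of densities, set
$$\mathcal R_n(\mathcal F):=\sup_{f\in\mathcal F}\ \mathbb E\Big[\inf_{m\in(\mathbb N^*)^d}\|f-\hat f_m\|_{L^2}^2\Big].$$
The infimum is inside the expectation. A lower bound on $\mathcal R_n$ thus applies to every data-driven choice of $m$, including Dussap's Goldenshluger–Lepski procedure. All our upper bounds are attained with a deterministic $m$.

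**Theorem 2.1.** *If $g$ is not zero-free, there exists $\gamma<1$ such that*
$$c(\log n)^{-\bar s}\le\mathcal R_n(W^s)\le C(\log n)^{-\underline s},\qquad \mathcal R_n(S^r)\ge c\,n^{-\gamma}.$$

When the $s_j$ are equal, this determines the exact order of $\mathcal R_n(W^s)$.

### 2.2 Noise supported on a convex body

A convex body is a compact convex set with non-empty interior. We call it a *positive parallelotope* if it equals $v+\sum_{j=1}^d[0,1]e_j$ for some linearly independent $e_1,\dots,e_d\in\mathbb R_+^d$.

**Theorem 2.2 (Rigidity).** *Let $K\subset\mathbb R_+^d$ be a convex body. Assume that $g$ vanishes outside $K$ and that its restriction to $K$ is continuous and positive. If $g$ is zero-free, then $K$ is a positive parallelotope. Conversely, the uniform density on a positive parallelotope is zero-free.*

**Corollary 2.3.** *Let $g$ and $K$ be as in Theorem 2.2.*

1. *If $K$ is not a positive parallelotope, the bounds of Theorem 2.1 hold.*
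2. *If $K$ is a positive parallelotope and $g$ is uniform on $K$, then*
$$\mathcal R_n(W^s)\le Cn^{-\underline s/(\underline s+3d)},\qquad \mathcal R_n(S^r)\le C(\log n)^{3d}/n.$$

*Remark 2.4.* The restrictions in Theorem 2.2 cannot simply be removed.

- A sum of $d+1$ independent uniform vectors on generic segments $[0,e_j]\subset\mathbb R_+^d$ is zero-free. For $d\ge2$ its support is not a parallelotope, but its density vanishes on the boundary.
- If $K$ is a positive parallelotope and $a\in\mathbb R_+^d$ is large, the uniform density on the non-convex set $K\cup(K+a)$ is zero-free.
- The density proportional to $e^x$ on $[0,1]$ has $G(1+2\pi i)=0$, so the converse does not hold for all $g$.

### 2.3 Mixtures of gamma distributions

In frailty models, the coordinates of the noise are independent given random rates. Let $\alpha\in(\mathbb N^*)^d$ and $0<\lambda_j^-<\lambda_j^+<\infty$. Denote by $\mathcal G$ the set of all mixtures of the densities $\bigotimes_j\Gamma(\alpha_j,\lambda_j)$ over $\lambda\in\prod_j[\lambda_j^-,\lambda_j^+]$.

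**Proposition 2.5.** *All the densities of $\mathcal G$ are zero-free if and only if*
$$\Theta:=\sum_{j=1}^d\alpha_j\arcsin\frac{\lambda_j^+-\lambda_j^-}{\lambda_j^++\lambda_j^-}\le\pi .$$
*If $\Theta>\pi$, some mixture with two components is not zero-free.*

For exponential components, zeros never occur when $d\le2$. When $d=3$, they can occur as soon as the ratios $\lambda_j^+/\lambda_j^-$ exceed $7+4\sqrt3$. The critical total shape $|\alpha|=2$ is familiar from the infinite divisibility of univariate gamma mixtures [Kristiansen, 1994].

## 3 Estimation without the zero-free assumption

We follow the linear functional strategy, as in Belomestny and Goldenshluger [2021]. Let $\psi_k\in L^2(\mathbb R_+^d)$ be the solution of smallest norm of
$$\langle\psi_k,g*u\rangle=a_k(u)\qquad\text{for all }u\in L^2(\mathbb R_+^d).$$
Row $k$ of $\mathbf G^{-1}$ provides one solution. Hence $\psi_k$ exists, and $\sum_{k\le m-\mathbf 1}\|\psi_k\|_{L^2}^2\le\|\mathbf G_m^{-1}\|_F^2$. Define
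$$\tilde f_m:=\sum_{k\le m-\mathbf 1}\Big(\frac1n\sum_{i=1}^n\psi_k(Z_i)\Big)\varphi_k .$$
For $p\in(0,2]$, consider the following assumption, which allows zeros:

$$(\mathbf A_p)\qquad\int_{\mathbb R^d}|G(i\omega)|^{-p}\prod_j\frac{d\omega_j}{1+\omega_j^2}<\infty .$$

**Theorem 3.1.** *For a deterministic $m$ depending on $n$, $g$ and the class, the maximal MISE of $\tilde f_m$ satisfies the following bounds.*

1. *For every $g$, it is at most $C(\log n)^{-2\underline s}$ on $W^s$ and at most $e^{C\sqrt{\log n}}/n$ on $S^r$.*
2. *Under $(\mathbf A_p)$, it is at most $Cn^{-\underline s/(\underline s+2d/p)}$ on $W^s$ and at most $C(\log n)^{2d/p}/n$ on $S^r$.*

**Proposition 3.2.** *If $g$ is uniform on a convex polytope, or if $g\in\mathcal G$, then $(\mathbf A_p)$ holds for some $p>0$.*

In particular, when $g$ is not zero-free, the projection estimator misses the minimax rate on $S^r$ by a power of $n$. We do not claim that the exponents in Theorem 3.1 or in part 2 of Corollary 2.3 are optimal.

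## 4 Illustrations

Take $d=2$ and $s=(s_0,s_0)$.

**A square and a triangle.** If $Y$ is uniform on $[0,1]^2$, then $\mathcal R_n(W^s)\le Cn^{-s_0/(s_0+6)}$. If $Y$ is uniform on the lower half $\{y_1+y_2\le1\}$ of this square, then $\mathcal R_n(W^s)\asymp(\log n)^{-s_0}$. The estimator $\tilde f_m$ converges polynomially in both cases.

**A small contamination.** Dussap's simulations use gamma noise of shape $(2,2)$. Consider
$$g=(1-\epsilon)\,\Gamma(2,1)^{\otimes2}+\epsilon\,\Gamma(2,11)^{\otimes2},\qquad \epsilon=\frac{64}{14705}<0.005 .$$
For $t=1+4i$ we have $\frac{1+t}{11+t}=\frac{1+i}4$, so
$$G(t,t)=(1+t)^{-4}\Big(1-\epsilon-\frac{11^4}{64}\,\epsilon\Big)=0 .$$
Making fewer than one error in two hundred eleven times smaller thus turns a polynomial rate into $(\log n)^{-s_0}$. Both marginals of $g$ remain zero-free, by Proposition 2.5.

## 5 Proofs

### 5.1 Proofs of Section 2

*Proof of Theorem 2.1.* **Upper bound.** Suppose that $B$ has no zero on the closed polydisc of radius $\varrho<1$, and let $m=M\mathbf 1$. Each row of $\mathbf G_m^{-1}$ consists of Taylor coefficients of $1/B$ with indices $k\le m-\mathbf 1$. By Parseval's identity,
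$$\|\mathbf G_m^{-1}\|_F^2\le M^d\varrho^{-2dM}\sup_{\varrho\mathbb T^d}|B|^{-2}.\tag{3}$$
Since $B(0)>0$, this applies for a small fixed $\varrho$. Take $M=\lceil c\log n\rceil$ with $c$ small in (2).

**Effect of a zero.** Let $z^0\in\mathbb D^d$ satisfy $B(z^0)=0$, and set $q=\max_j|z_j^0|\in(0,1)$. Let $f_0(x)=e^{-x_1-\dots-x_d}$, and let $f\in L^2$ be any density with $f\ge f_0/2$. The constants below do not depend on $f$.

The variables $\zeta_i=e^{-\xi(z^0)\cdot Z_i}$ are centred and bounded by $1$. They satisfy $\mathbb E|\zeta_i|^2\ge v_0>0$ and $\mathbb E|\sum_i\zeta_i|^4\le3n^2$. By (1) and the Paley–Zygmund inequality, there are $c_0,p_0>0$ such that
$$\mathbb P\big(|\hat C(z^0)|\ge c_0n^{-1/2}\big)\ge2p_0 .$$

Let $m=M\mathbf 1$ and $\Delta=\hat f_m-f_m$. The series $\hat C-A_h-BA_\Delta$ has no term of index $k\le m-\mathbf 1$. Its value at $z^0$ is $\hat C(z^0)$, because $A_h=BA_f$. The coefficients of $BA_\Delta$ are bounded by $\|g*\Delta\|_{L^2}\le\|\Delta\|_{L^2}$. Therefore
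$$|\hat C(z^0)|\le R+Cq^M\|\Delta\|_{L^2},\qquad R:=\sum_{k\not\le m-\mathbf 1}|\hat c_k-a_k(h)|\,q^{|k|}.$$
We have $\mathbb ER\le Cq^Mn^{-1/2}$. For $M$ larger than a constant, Markov's inequality gives $\mathbb P(R>c_0n^{-1/2}/2)\le p_0$. So $\|\Delta\|_{L^2}^2\ge cq^{-2M}/n$ with probability at least $p_0$.

If $m'\ge m$, then $\|f-\hat f_{m'}\|_{L^2}\ge\|\Delta\|_{L^2}$. Otherwise $m'_j<M$ for some $j$, and the squared error is at least $t_j:=\sum_{k:\,k_j\ge M}a_k(f)^2$. Hence
$$\mathbb E\inf_{m'}\|f-\hat f_{m'}\|_{L^2}^2\ge c\min\{q^{-2M}/n,\ t_1,\dots,t_d\}.\tag{4}$$

**Choice of $f$.** For $\mu>1$, let $f^{(j)}$ be $f_0$ with its $j$-th factor replaced by $\mu e^{-\mu x_j}$. With $\kappa=\frac{\mu-1}{\mu+1}$,
$$A_{f_0}=2^{-d/2},\qquad A_{f^{(j)}}(z)=2^{-d/2}\frac{1+\kappa}{1-\kappa z_j}.$$
The mixture $f=(1-\sum_j\epsilon_j)f_0+\sum_j\epsilon_jf^{(j)}$ therefore has $t_j=2^{-d}\epsilon_j^2\mu\kappa^{2M}$.

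For $W^s$, take $\mu=M=\lceil\log n/(2\log(1/q))\rceil$ and $\epsilon_j=\epsilon M^{-(1+s_j)/2}$. We have $\sum_{l\ge0}(1+l)^{s_j}\kappa^{2l}\le CM^{1+s_j}$ and $L>2^{-d}$. So a small fixed $\epsilon$ ensures that $f\in W^s$ and $f\ge f_0/2$. Since $t_j\ge cM^{-s_j}$ and $q^{-2M}\ge n$, (4) gives the result.

For $S^r$, fix $\kappa\in(0,e^{-\bar r/2})$ and take $\epsilon_j=\epsilon$ small. With $M=\lceil\log n/(2\log(1/(q\kappa)))\rceil$, the right-hand side of (4) is at least $c\kappa^{2M}\ge cn^{-\gamma}$, where $\gamma=\log\kappa/\log(q\kappa)<1$. ∎

*Proof of Corollary 2.3.* Part 1 follows from Theorems 2.1 and 2.2. In part 2,
$$G(\xi)=e^{-v\cdot\xi}\prod_{j=1}^d\frac{1-e^{-e_j\cdot\xi}}{e_j\cdot\xi}.\tag{5}$$
Subtracting $v$ from the data and from the noise leaves $\hat C/B$ unchanged, so we may assume $v=0$.

Let $\varrho=1-1/M$ with $M\ge2$. On $\varrho\mathbb T^d$, each coordinate of $\xi=\xi(z)$ satisfies $|\xi_l|\le2M\min(1,\Re\xi_l)$. Thus $t=e_j\cdot\xi$ satisfies $|t|\le CM\min(1,\Re t)$, while $|1-e^{-t}|\ge\frac12\min(1,\Re t)$. It follows that $|B|\ge cM^{-d}$ on $\varrho\mathbb T^d$, and (3) gives $\|\mathbf G_m^{-1}\|_F^2\le CM^{3d}$. We conclude by optimizing (2) in $M$. ∎

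*Proof of Proposition 2.5.* The value $G(\xi)$ is an average of the numbers $\prod_j(1+\xi_j/\lambda_j)^{-\alpha_j}$. Since $\arg(\lambda_j+\xi_j)$ is monotone in $\lambda_j$, their arguments lie in an interval of length
$$\sum_j\alpha_j\Big|\arg\frac{\lambda_j^-+\xi_j}{\lambda_j^++\xi_j}\Big| .$$
The $j$-th ratio maps $\mathcal P$ onto the open disc with diameter $[\lambda_j^-/\lambda_j^+,1]$. Its argument therefore ranges exactly over $(-\vartheta_j,\vartheta_j)$, where $\vartheta_j=\arcsin\frac{\lambda_j^+-\lambda_j^-}{\lambda_j^++\lambda_j^-}$.

If $\Theta\le\pi$, the averaged numbers lie in an open half-plane bounded by a line through $0$, so $G(\xi)\ne0$. If $\Theta>\pi$, we can choose $\xi\in\mathcal P^d$ so that the numbers corresponding to $\lambda^-$ and $\lambda^+$ point in opposite directions. A convex combination of them then vanishes. ∎

### 5.2 Theorem 2.2

The proof has three steps. First, the absence of zeros implies that the volumes of all caps of $K$ are controlled by the Laplace transform of a single tangent cone $T$. Next, an $L^2$ estimate shows that $K$ is the intersection of $T$ with a translate of $-T$. Finally, a boundary uniqueness argument splits $T$ into a product.

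#### 5.2.1 Preliminary results

For a convex body $K\subset\mathbb R^d$, set
$$\ell(\omega)=\min_{y\in K}\omega\cdot y,\qquad V(\omega)=\int_Ke^{-(\omega\cdot y-\ell(\omega))}dy,\qquad N(x)=\{\omega:\omega\cdot x=\ell(\omega)\}.$$
Thus $N(x)$ is the cone of inner normals at $x\in K$. We call $\omega$ a *vertex direction* if $\omega\in\operatorname{int}N(x)$ for some $x$. This $x$ is then the only minimizer of $\omega$ on $K$.

**Lemma 5.1.** *The function $\lambda\mapsto\lambda^dV(\lambda\omega)$ is non-decreasing, and it is bounded if and only if $\omega$ is a vertex direction. Moreover,*
$$V(\omega+\eta)\ge c(1+|\eta|)^{-d}V(\omega)\qquad\text{for all }\omega,\eta\in\mathbb R^d.\tag{6}$$

*Proof.* If $\omega\in N(x)$, then $\lambda^dV(\lambda\omega)=\int_{\lambda(K-x)}e^{-\omega\cdot y}dy$. This increases to the integral over the tangent cone at $x$, which is finite exactly when $\omega\in\operatorname{int}N(x)$.

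The function $\log V$ is Lipschitz, and $V$ is non-increasing along rays. With $\lambda=1+|\eta|$,
$$V(\omega+\eta)\ge\lambda^{-d}V\big((\omega+\eta)/\lambda\big)\ge c\lambda^{-d}V(\omega/\lambda)\ge c\lambda^{-d}V(\omega).\qquad∎$$

Suppose now that $0\in K$ and that $N:=N(0)$ has non-empty interior. Let $T$ be the closed cone generated by $K$. The cones $T$ and $N$ are dual to each other, and neither contains a line. For $\Re\xi\in\operatorname{int}N$, polar coordinates give
$$G_T(\xi):=\int_Te^{-\xi\cdot y}dy=(d-1)!\int_{T\cap\mathbb S^{d-1}}(\xi\cdot y)^{-d}dy .\tag{7}$$

**Definition 5.2.** Such a body $K$ is *dominated* if, for every $\sigma\in\operatorname{int}N$, there is $C_\sigma$ such that
$$V(\omega)\le C_\sigma|G_T(\sigma+i\omega)|\qquad\text{for all }\omega\in\mathbb R^d.\tag{8}$$

**Proposition 5.3.** *Let $g$ and $K$ be as in Theorem 2.2, with $g$ zero-free. There is $v\in K$ such that $K-v$ is contained in $\mathbb R_+^d$ and is dominated.*

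*Proof.* Let $P(du)=du/(\pi(1+u^2))$ and $\Phi(\xi)=\ell(\Re\xi)+\log|G(\xi)|$. Then $\Phi\le0$ on $\mathbb C^d$, and $\Phi\ge\log V-C$ on $\mathbb R^d$.

**Step 1: comparison of two Poisson integrals.** For $\omega\in\mathbb R^d$, Theorem A.1 applied to $t\mapsto e^{t\ell(\omega)}G(t\omega)$ gives
$$\Phi(\omega)\le\int\Phi(i\tau\omega)\,P(d\tau).\tag{9}$$

Let $\theta\in(0,\infty)^d$ have a unique minimizer on $K$. Such $\theta$ are dense, being the points where the concave function $\ell$ is differentiable. The function $\phi(t)=e^{t\ell(\theta)}G(t\theta+i\omega)$ is entire, and on $\mathcal P$ it is bounded by $1$ and has no zero.

As $t\to+\infty$, the probability measure proportional to $e^{-t\theta\cdot y}g(y)\,dy$ concentrates at the minimizer. Hence $|\phi(t)|\sim e^{\Phi(t\theta)}\ge ct^{-d}$. The equality case of Theorem A.1 applies, and
$$\Phi(\theta+i\omega)=\int\Phi\big(i(\omega+u\theta)\big)\,P(du).\tag{10}$$

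Put $\xi=\theta+i\omega$ and let $\lambda\ge1$. Apply (10) to $\lambda|\tau|\xi$ and integrate in $\tau$. The function $\Phi(i\,\cdot)$ is even and non-positive, so Tonelli's theorem and (9) give
$$\int\Phi(\lambda|\tau|\xi)\,P(d\tau)\ge\int\Phi\big(\lambda(\omega+u\theta)\big)\,P(du).$$
By Lemma 5.1 we obtain, with $C_\theta$ independent of $\lambda$ and $\omega$,
$$\int\Phi(\lambda|\tau|\xi)\,P(d\tau)\ge\log V(\omega)-d\log\lambda-C_\theta .\tag{11}$$

**Step 2: existence of a lowest vertex.** The functions $U_\lambda(\xi)=\lambda^{-1}\log|G(\lambda\xi)|$ are harmonic on $\mathcal P^d$. They are bounded above by $-\ell(\Re\xi)$, and they converge to this bound at real points as $\lambda\to\infty$. By Harnack's principle, a subsequence converges locally uniformly to a harmonic function $U\le-\ell(\Re\,\cdot)$.

Divide (11) by $\lambda$ and apply Fatou's lemma:
$$\int\big[U(|\tau|\xi)+\ell(|\tau|\theta)\big]\,P(d\tau)\ge0 .$$
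The integrand is non-positive and continuous for $\tau\ne0$, so $U(\xi)=-\ell(\theta)$. By density, this holds on all of $\mathcal P^d$.

Thus $\ell$ is concave, homogeneous and harmonic on $(0,\infty)^d$, hence linear there: $\ell(\theta)=v\cdot\theta$. The point $v=\nabla\ell(\theta)$ is the unique minimizer on $K$ of every $\theta\in(0,\infty)^d$. Translate $K$ and $g$ so that $v=0$. Then $K\subset\mathbb R_+^d$ and $(0,\infty)^d\subset N$.

**Step 3: domination for $\theta\in(0,\infty)^d$.** We have
$$\lambda^dG(\lambda\xi)=\int_{\lambda K}g(y/\lambda)e^{-\xi\cdot y}dy .$$
This is bounded in modulus by $\|g\|_\infty G_T(\theta)$ for all $\lambda>0$, and it tends to $g(0)G_T(\xi)$ as $\lambda\to\infty$. Since $\ell(\theta)=0$ and $\int\log|\tau|\,P(d\tau)=0$, inequality (11) reads
$$\int\log\big|(\lambda|\tau|)^dG(\lambda|\tau|\xi)\big|\,P(d\tau)\ge\log V(\omega)-C_\theta .$$
Fatou's lemma yields (8) for $\sigma=\theta$.

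**Step 4: extension to $\operatorname{int}N$.** We adapt the deformation argument of Gårding [1959] for hyperbolic polynomials. Write $\sigma\in\operatorname{int}N$ as $\sigma'+\theta$, with $\sigma'\in\operatorname{int}N$ and $\theta\in(0,\infty)^d$. For $\Re t\ge0$, set
$$F_\omega(t)=(1+t)^dG_T(t\sigma'+\theta+i\omega).$$
By Step 3 and (6), $|F_\omega|\ge cV(\omega)>0$ on the imaginary axis. By (7), $F_\omega(t)\to G_T(\sigma')>0$ as $|t|\to\infty$, locally uniformly in $\omega$. The argument principle shows that the number of zeros of $F_\omega$ in $\mathcal P$ does not depend on $\omega$.

Take $\omega=0$. For real $t>0$ we have $F_0(t)>0$. For non-real $t\in\mathcal P$, choose $z=\pm i/t$ with $\Re z>0$. By (7),
$$G_T(t\sigma'+\theta)=z^dG_T(z\theta\pm i\sigma'),$$
which is non-zero by Step 3. So no $F_\omega$ vanishes in $\mathcal P$. The maximum principle for the bounded function $1/F_\omega$ gives $|F_\omega(1)|\ge cV(\omega)$, which is (8). ∎

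**Lemma 5.4.** *If $K$ is dominated and $\sigma\in\operatorname{int}N$, every non-degenerate segment parallel to $\sigma$ contains a vertex direction.*

*Proof.* Suppose that $\{\nu+t\sigma:t\in I\}$ contains none, where $I$ is a non-degenerate compact interval. By (7) and (8),
$$\big|G_T\big((\lambda^{-1}+it)\sigma+i\nu\big)\big|\ge C_\sigma^{-1}\lambda^dV\big(\lambda(\nu+t\sigma)\big).$$
By Lemma 5.1 and Dini's theorem, the right-hand side tends to infinity as $\lambda\to\infty$, uniformly in $t\in I$. The function $z\mapsto1/G_T(z\sigma+i\nu)$ is holomorphic on $\mathcal P$, and it extends continuously by $0$ to the interior of the segment $iI$. By Schwarz reflection it vanishes identically, which is impossible. ∎

**Lemma 5.5.** *If $K$ is dominated and $d\ge2$, then $K=T\cap(w-T)$ for some $w\in\operatorname{int}T$.*

*Proof.* If $-\nu\in\operatorname{int}N$, then (7) gives $|G_T(\sigma+i\lambda\nu)|\le\lambda^{-d}G_T(-\nu)$. By (8) and Lemma 5.1, $\nu$ is a vertex direction. The open sets $\operatorname{int}N(x)$ are disjoint and $-\operatorname{int}N$ is connected, so $-N\subset N(w)$ for a single $w\in K$. By duality,
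$$K\subset D:=T\cap(w-T).$$
Writing $w=y+(w-y)$ with $y\in\operatorname{int}K$ shows that $w\in\operatorname{int}T$.

Suppose that $K\ne D$. We construct a compact set $\Omega$, disjoint from $N\cup(-N)$, such that as $\epsilon\to0$,
$$\int_{\Omega/\epsilon}V(\omega)^2d\omega\ge c\epsilon\qquad\text{and}\qquad\int_{\Omega/\epsilon}|G_T(\sigma+i\omega)|^2d\omega=o(\epsilon).\tag{12}$$
This contradicts (8).

**Construction of $\Omega$.** Choose a compact set $\Sigma\subset\partial K\cap\operatorname{int}D$ of positive surface measure and a point $y_0\in\operatorname{int}K$. Let
$$\Sigma_\epsilon=\{(1-t)y+ty_0:\ y\in\Sigma,\ \epsilon\le t\le2\epsilon\}.$$
There are $c_1,c_2,c_3>0$ such that, for small $\epsilon$, we have $\operatorname{vol}(\Sigma_\epsilon)\ge c\epsilon$ and every $x\in\Sigma_\epsilon$ satisfies
$$c_1\epsilon\le\delta_x:=\operatorname{dist}(x,\partial K)\le c_2\epsilon,\qquad\operatorname{dist}(x,\partial D)\ge2c_3 .$$

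For $\omega\in N\cup(-N)$, the minimum of $\omega$ on $D$ equals $\ell(\omega)$. Hence $\omega\cdot x-\ell(\omega)\ge2c_3|\omega|$. By Lipschitz continuity, $\omega\cdot x-\ell(\omega)\ge c_3|\omega|$ on an open cone $O\supset(N\cup(-N))\setminus\{0\}$ that does not depend on $x$ or $\epsilon$. Set
$$\Omega=\{\omega:\ 1/(2c_2)\le|\omega|\le1/c_1\}\setminus O .$$

**First estimate in (12).** We pair a Macbeath region with a polar body, as is done in polytope approximation [Arya et al., 2012]. For $x\in\Sigma_\epsilon$, let
$$M_x=K\cap(2x-K),\qquad K^x=(x-K)^\circ=\{\omega:\omega\cdot x-\ell(\omega)\le1\}.$$
The convex set $K^x$ lies in the ball of radius $1/\delta_x$ and contains a point $\omega_x$ of norm $1/\delta_x$. Its subset $\frac34\omega_x+\frac14K^x$ consists of points of norm at least $1/(2\delta_x)$. Since $K^x\cap O$ lies in the ball of radius $1/c_3$, this subset is contained in $\Omega/\epsilon$ for small $\epsilon$.

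For $\omega\in K^x$ and $y\in M_x$, we have $\omega\cdot(2x-y)\ge\ell(\omega)$, and therefore $\omega\cdot y-\ell(\omega)\le2$. Thus $V\ge e^{-2}\operatorname{vol}(M_x)$ on $K^x$.

The polar of the symmetric body $M_x-x$ is $\operatorname{conv}(K^x\cup(-K^x))$, which is contained in $K^x-K^x$. Theorem A.2 gives $\operatorname{vol}(M_x)\operatorname{vol}(K^x)\ge c$. Consequently,
$$\int_{\Omega/\epsilon}V(\omega)\mathbf 1_{K^x}(\omega)\,d\omega\ge e^{-2}4^{-d}\operatorname{vol}(M_x)\operatorname{vol}(K^x)\ge c .$$
Integrate over $x\in\Sigma_\epsilon$ and use $\operatorname{vol}\{x\in K:\omega\in K^x\}\le eV(\omega)$. This proves the first estimate.

**Second estimate in (12).** The function $u=e^{-\sigma\cdot x}\mathbf 1_T$ has Fourier transform $\hat u(\omega)=G_T(\sigma+i\omega)$. Its gradient $Du$ is a finite vector measure. It is the sum of $-\sigma u\,dx$ and a measure with a density with respect to surface measure on $\partial T$.

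Choose a smooth, even function $\chi\ge\mathbf 1_\Omega$ with compact support disjoint from $N\cup(-N)$. Define a Schwartz vector field $\rho$ by $\hat\rho(\omega)=-i\omega\chi(\omega)/|\omega|^2$, and let $\rho_\epsilon=\epsilon^{-d}\rho(\cdot/\epsilon)$. Plancherel's theorem and an integration by parts give
$$\frac1{(2\pi)^d}\int\chi(\epsilon\omega)|\hat u(\omega)|^2d\omega=\epsilon\int u\,\operatorname{div}(\rho_\epsilon*u)\,dx=-\epsilon\int(\rho_\epsilon*u)\cdot dDu .$$

The functions $\rho_\epsilon*u$ are uniformly bounded. Off $\partial T$, they tend to $u\int\rho=0$. Almost every $x\in\partial T$ has a unique unit inner normal $\nu\in N$, and at such a point
$$(\rho_\epsilon*u)(x)\longrightarrow e^{-\sigma\cdot x}\int_{\nu\cdot y<0}\rho(y)\,dy .$$
This limit is also zero. Indeed, $\hat\rho$ vanishes on $\mathbb R\nu$, so $\rho$ has integral zero on every hyperplane orthogonal to $\nu$. Dominated convergence proves the second estimate. ∎

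#### 5.2.2 Proof of Theorem 2.2

The converse statement follows from (5). For the direct statement, it suffices to prove that every dominated body is a parallelotope. Indeed, by Proposition 5.3, $K-v$ is then a parallelotope contained in $\mathbb R_+^d$ and containing $0$. So $0$ is one of its vertices, and the edges from $0$ lie in $\mathbb R_+^d$.

We argue by induction on $d$, the case $d=1$ being trivial. Let $K$ be dominated with $d\ge2$, so that $K=T\cap(w-T)$ by Lemma 5.5.

**A third vertex.** Since $N\cap(-N)=\{0\}$ and the sphere is connected, the complement of $N\cup(-N)$ is a non-empty open set. By Lemma 5.4, it meets $\operatorname{int}N(x)$ for some $x\in K$. By Theorem A.3,
$$N(x)=N_1-N_2,\qquad N_1=N\cap x^\perp,\qquad N_2=N\cap(w-x)^\perp .$$
Let $E_j=\operatorname{span}N_j$. Then $E_1+E_2=\mathbb R^d$, and both spaces are non-zero because $N(x)\not\subset N\cup(-N)$.

For $\nu_1\in N_1$ and $\nu_2\in N_2$, we claim that
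$$\nu_1+\nu_2\in\operatorname{int}N\quad\Longrightarrow\quad\nu_1-\nu_2\in\operatorname{int}(N_1-N_2).\tag{13}$$
Indeed, the segment $[\nu_1,-\nu_2]$ lies in $N(x)$ and is parallel to $\nu_1+\nu_2$. By Lemma 5.4 it contains a vertex direction, which must belong to $\operatorname{int}N(x)$. By convexity, so does its midpoint.

**The spaces $E_1$ and $E_2$ are complementary.** Suppose that $E:=E_1\cap E_2\ne\{0\}$. Take $p_j$ in the relative interior of $N_j$, and set $F_j=N_j\cap(p_j+E)$. Each $F_j$ is convex, with non-empty interior in $p_j+E$. It is compact, because $E\perp w$ and $w\in\operatorname{int}T$.

Choose a relative boundary point $\nu_1$ of $F_1$ with a unique unit inner normal $a\in E$. Let $\nu_2$ maximize $\nu\mapsto a\cdot\nu$ on $F_2$. We show that this pair violates (13).

First, $\nu_1+\nu_2\in\operatorname{int}N$. Otherwise there is $e\in T\setminus\{0\}$ with $e\cdot\nu_1=e\cdot\nu_2=0$, so that $\nu_j$ minimizes $e$ on $F_j$. By the choice of $\nu_1$, the orthogonal projection of $e$ on $E$ is $\beta a$ with $\beta\ge0$. Since $\nu_2$ maximizes the non-constant function $\nu\mapsto a\cdot\nu$ on $F_2$, we must have $\beta=0$. Hence $e\cdot p_j=0$. As $e$ is non-negative on $N_j$ and $p_j$ is a relative interior point, $e\perp E_j$ for $j=1,2$. So $e=0$, a contradiction.

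Second, $\nu_1-\nu_2\notin\operatorname{int}(N_1-N_2)$. Otherwise $\nu_1-\nu_2-ta=\nu_1'-\nu_2'$ for some $t>0$ and $\nu_j'\in N_j$. Then
$$\nu_1'-\nu_1=\nu_2'-\nu_2-ta\in E_1\cap E_2,$$
so $\nu_j'\in F_j$ for both $j$. This forces $a\cdot(\nu_1'-\nu_2')\ge a\cdot(\nu_1-\nu_2)$, which contradicts $t>0$.

Therefore $E_1\oplus E_2=\mathbb R^d$.

**Splitting.** The cone $N_1+N_2\subset N$ is now closed, with non-empty interior. If it were not equal to $N$, it would have a boundary point $\nu_1+\nu_2\in\operatorname{int}N$. By (13) and the direct sum decomposition, each $\nu_j$ would be in the relative interior of $N_j$. Then $\nu_1+\nu_2$ would be interior to $N_1+N_2$, a contradiction.

Hence $N=N_1\oplus N_2$. Domination is preserved by invertible linear maps, so we may assume that $E_1$ and $E_2$ are complementary coordinate subspaces. Then $T=T_1\times T_2$, and $K=T\cap(w-T)$ is a product $K_1\times K_2$.

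Both $V$ and $G_T$ factorize accordingly. Setting one block of $\omega$ to zero in (8) shows that $K_1$ and $K_2$ are dominated. By induction they are parallelotopes, and so is $K$. ∎

### 5.3 Proofs of Section 3

*Proof of Theorem 3.1.* The coefficients of $\tilde f_m$ are unbiased, so
$$\mathbb E\|f-\tilde f_m\|_{L^2}^2\le\|f-f_m\|_{L^2}^2+\frac{\|h\|_\infty}n\sum_{k\le m-\mathbf 1}\|\psi_k\|_{L^2}^2 .\tag{14}$$
By the Riesz representation theorem, $\|\psi_k\|_{L^2}=\sup_{u\ne0}|a_k(u)|/\|g*u\|_{L^2}$. By density, we may assume that $A=A_u$ is a polynomial. Integrals on $\mathbb T^d$ are taken with respect to normalized Haar measure.

**Part 1.** For $\zeta\in\mathbb T^d$, let $A_\zeta(t)=A(t\zeta)$ and $B_\zeta(t)=B(t\zeta)$. Let $O_\zeta$ be the outer factor of $B_\zeta$. It has no zero in $\mathbb D$, and it satisfies $|O_\zeta|\le1$ and $|O_\zeta(0)|\ge B(0)$.

Harnack's inequality gives $|O_\zeta(\varrho)|\ge e^{-C/(1-\varrho)}$ for $0<\varrho<1$. Since $|O_\zeta|=|B_\zeta|$ almost everywhere on $\mathbb T$, evaluating $A_\zeta O_\zeta\in H^2$ at $\varrho$ yields
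$$|A(\varrho\zeta)|\le(1-\varrho)^{-1/2}e^{C/(1-\varrho)}\|A_\zeta B_\zeta\|_{H^2}.$$
Expanding in homogeneous polynomials shows that $\int\|A_\zeta B_\zeta\|_{H^2}^2\,d\zeta=\|g*u\|_{L^2}^2$. Cauchy's formula with $1-\varrho=\frac12(1+|k|)^{-1/2}$ then gives
$$\|\psi_k\|_{L^2}\le e^{C\sqrt{1+|k|}} .$$
In (14), take $m=M\mathbf 1$. Choose $M=\lceil c(\log n)^2\rceil$ with $c$ small for $W^s$, and $M=\lceil\log n/\underline r\rceil$ for $S^r$.

**Part 2.** Assumption $(\mathbf A_p)$ means that $1/B\in L^p(\mathbb T^d)$. Define $b\le1$ by $1/b=1/2+1/p$. By Hölder's inequality,
$$\|A\|_{L^b(\mathbb T^d)}\le C\|AB\|_{L^2(\mathbb T^d)}=C\|g*u\|_{L^2}.$$
We now follow the Hardy–Littlewood coefficient estimate [Duren, 1970, Chapter 6]. The function $|A|^b$ is subharmonic in each variable. On the torus with radii $\varrho_j=1-1/(k_j+2)$, its mean is at most $\|A\|_{L^b}^b$, and its maximum is at most $\|A\|_{L^b}^b\prod_j2(k_j+2)$. Writing $|A|=|A|^{1-b}|A|^b$ in Cauchy's formula, we obtain
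$$\|\psi_k\|_{L^2}\le C\prod_j(1+k_j)^{1/p-1/2}.$$
For $m=M\mathbf 1$, the sum in (14) is thus at most $CM^{2d/p}$. It remains to optimize in $M$. ∎

*Proof of Proposition 3.2.* If $g\in\mathcal G$, then $B$ is an average of the functions
$$\prod_j\Big(\frac{\lambda_j(1-z_j)}{\lambda_j+1-(\lambda_j-1)z_j}\Big)^{\alpha_j},$$
so it is holomorphic near $\overline{\mathbb D}^d$. On $\mathbb T^d$ it is real-analytic and not identically zero. By Weierstrass preparation and compactness, $|B|^{-p}$ is integrable for small $p$.

Now let $g$ be uniform on a polytope. For a simplex $S$ with vertices $v_0,\dots,v_d$ and for generic $\xi$,
$$\int_Se^{-\xi\cdot x}dx=d!\operatorname{vol}(S)\sum_j\frac{e^{-\xi\cdot v_j}}{\prod_{l\ne j}\xi\cdot(v_l-v_j)} .$$
Triangulating and clearing denominators, we get
$$Q(\omega)G(i\omega)=H(\omega):=\sum_vQ_v(\omega)e^{-i\omega\cdot v},$$
where the sum is finite and non-empty, and $Q$ and the $Q_v$ are non-zero polynomials.

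Choose $\theta\in\mathbb R^d$ such that the numbers $\theta\cdot v$ are distinct and the leading homogeneous part of one $Q_{v}$ does not vanish at $\theta$. The functions $t\mapsto H(\omega+t\theta)$ lie in a fixed finite-dimensional space spanned by functions $t^je^{-it\theta\cdot v}$. One of their coefficients has a non-zero modulus that does not depend on $\omega$, so their norms are bounded below.

Each element of the unit sphere of this space has a neighbourhood in which, by Hurwitz's theorem, every function is a monic polynomial of fixed degree times a function whose modulus is uniformly bounded below on $[0,1]$. By compactness, for small $p$,
$$\sup_\omega\int_0^1|H(\omega+t\theta)|^{-p}dt<\infty .$$
Translate $\omega$ by $t\theta$ in the integral of $(\mathbf A_p)$ and average over $t\in[0,1]$. That integral is then at most
$$C\int\prod_j(1+|\omega_j|)^{p\deg Q-2}\,d\omega,$$
which is finite when $p\deg Q<1$. ∎

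## A Classical results

**Theorem A.1** (consequence of the canonical factorization; Duren [1970, Chapter 11]). *Let $\phi\not\equiv0$ be entire and bounded on $\mathcal P$. Then*
$$\log|\phi(1)|\le\int_{\mathbb R}\frac{\log|\phi(iu)|}{\pi(1+u^2)}\,du .$$
*Equality holds if $\phi$ has no zero in $\mathcal P$ and $t^{-1}\log|\phi(t)|\to0$ as $t\to+\infty$.*

**Theorem A.2** (Mahler, Rogers–Shephard; see Schneider [2014]). *There is $c_d>0$ such that $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\ge c_d$ for every origin-symmetric convex body $M\subset\mathbb R^d$. Every convex body $A\subset\mathbb R^d$ satisfies $\operatorname{vol}(A-A)\le\binom{2d}{d}\operatorname{vol}(A)$.*

**Theorem A.3** (Rockafellar [1970, Corollary 23.8.1]). *If two convex sets have a common interior point, the normal cone of their intersection at any of its points is the sum of their normal cones at that point.*
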